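# Learning Unions of Rectangles in Parallel by Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitter and Lin [1992] proved that $s$-fold unions of isothetic rectangles in the plane are $\mathcal{NC}$-learnable, using a randomized parallel algorithm that fits $m$ labeled points with $O(s^2\log m)$ rectangles. We give a short deterministic proof. Our algorithm starts with the boxes whose sample points all have the same label and repeatedly merges adjacent pairs. It stops after $O(\log s)$ constant-time rounds, returns at most $16s^2$ rectangles, and does not need to know $s$. The same method handles hyperrectangles, polygons with fixed orientations, and disks.

## 1. Introduction

One way to learn a concept from examples is to find a small hypothesis that agrees with all of them. Suppose, for instance, that points in the plane are labeled according to whether they lie in an unknown union of $s$ isothetic (axis-parallel) rectangles. The learner then wants a few rectangles that cover the positive points and miss the negative ones. Greedy set cover finds such rectangles, but only one at a time.

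The main theorem of [Vitter and Lin 1992], their Theorem 4.1, shows that a cover can be found in parallel. Given $m$ labeled points, their $\mathcal{RNC}$ Occam algorithm produces a cover of size $O(s^2\log m)$, and so the class is $\mathcal{NC}$-learnable.

In this paper we prove that result, in a stronger form, with a different algorithm. The sides of the target rectangles extend to a grid with $O(s)$ rows and columns, and no cell of the grid contains both labels. Merging the columns in pairs, and then the rows, reduces the grid to one box in $O(\log s)$ rounds. The learner does not know the grid, but the sample defines only polynomially many boxes, so it can try every possible merge at once.

Section 2 recalls the model. Section 3 discusses the earlier proofs and gives the new one in full, without relying on any outside result. Section 4 treats the other shapes to which Vitter and Lin remark that their method extends, and Section 5 gives conclusions.

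## 2. The Parallel Learning Model

We use the model of [Vitter and Lin 1992], specialized to fixed dimension. The machine is a priority CRCW PRAM whose memory cells can hold real numbers. The size $s$ of a union is the number of objects in it. A sample point is *positive* if it lies in the target concept and *negative* otherwise. A hypothesis is *consistent* if it contains all the positive points and none of the negative ones. In asymptotic bounds, $\log z$ means $\max\{1,\log z\}$.

**Definition 2.1.** A concept class is *$\mathcal{NC}$-learnable* if there are a polynomial $m=m(s,\frac1\epsilon,\frac1\delta)$ and an algorithm with the following property. The algorithm is given $m$ independent points from an arbitrary distribution, labeled by a target of size at most $s$. With probability at least $1-\delta$, it returns a hypothesis whose error under that distribution is at most $\epsilon$. It uses $\log^{O(1)}m$ time and $m^{O(1)}$ processors, and its hypotheses can be evaluated in $\mathcal{NC}$. If the time is $O(\log m)$, the class is *$\mathcal{AC}^1$-learnable*.

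**Definition 2.2.** An *$\mathcal{RNC}$ Occam algorithm* takes any $m$ points labeled by a concept of size at most $s$ and returns a consistent hypothesis with probability at least $3/4$, in polylog time with polynomially many processors. The class of its possible outputs must have VC dimension $O(s^km^\alpha)$, for some constants $k$ and $\alpha<1$. (The *VC dimension* of a class is the largest size of a set of points from which the class cuts out every subset.) If the algorithm is deterministic, we call it an *$\mathcal{NC}$ Occam algorithm*.

## 3. An Alternative to Random Sampling

Vitter and Lin draw $O(s)$ random positive points and use the rectangles spanned by pairs of them. Their analysis divides each well-populated target rectangle into five subrectangles. Four lemmas then show that a constant fraction of the points is covered with constant probability, after which the step is amplified and iterated.

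A second proof goes through general parallel set cover, which gives $O(s\log m)$ rectangles [Berger, Rompel, and Shor 1994]. That approach has been streamlined in [Rajagopalan and Vazirani 1998], [Blelloch, Peng, and Tangwongsan 2011], and [Dhulipala, Dinitz, Łącki, and Mitrović 2024]. Each version needs a probabilistic argument to control the overlap among sets chosen at the same time. In a third approach, Bshouty, Goldman, and Mathias [1995] learn in parallel, even with noise, concepts defined by hyperplanes of known slopes. Their result is stated as an error guarantee for random samples rather than as a bound on a consistent cover.

Our cover is found without sampling, counting covered points, or estimating overlaps. Its two ingredients are known. The grid formed by the target's sides is a standard tool, used for example in [Bshouty, Goldberg, Goldman, and Mathias 1998]. Dynamic programming over boxes and their cuts is a standard sequential way to build decision trees; see [Kobourov et al. 2022, Theorem 3.1]. What we add is the observation that, if the dynamic program is evaluated by tree depth, the grid forces it to finish in $O(\log s)$ parallel rounds.

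Let $X$ consist of the $x$-coordinates of the sample points together with $\infty$, and define $Y$ likewise. A *box* is a set
$$[a,b)\times[c,d),\qquad\text{where } a\le b \text{ are in } X \text{ and } c\le d \text{ are in } Y.$$
Boxes may be empty. To *cut* a box into two boxes, we split $[a,b)$ into $[a,e)$ and $[e,b)$ for some $e\in X$ with $a\le e\le b$, or we split $[c,d)$ in the same way at an element of $Y$. A box is *pure* if it does not contain both a positive and a negative point. The box $B^*=[\min X,\infty)\times[\min Y,\infty)$ contains the whole sample.

**Algorithm** *Merge*

*Input:* $m$ points labeled by a union of $s$ isothetic rectangles. The value of $s$ is not given, and the points need not be in general position.

*Output:* A set of isothetic rectangles whose union is consistent with the labels.

```
G_0 ← the set of pure boxes;  t ← 0;
while B* ∉ G_t do
  begin
    G_{t+1} ← the set of boxes that can be cut into two members of G_t;
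    record one such cut for each box in G_{t+1};
    t ← t + 1
  end;
follow the recorded cuts to partition B* into 2^t members of G_0;
for each part that contains a positive point do
  output the smallest closed isothetic rectangle containing its sample points
```

**Theorem 3.1.** *Merge is an $\mathcal{NC}$ Occam algorithm for $s$-fold unions of isothetic rectangles in $\Re^2$. It outputs at most $16s^2$ rectangles, in time $O(\log\min\{s,m\})$ with $O(m^5)$ processors.*

The target enters the proof only through the following lemma, which we prove after the theorem. We regard $G_t$ as defined for every $t$ by the rule in the loop.

**Lemma 3.1.** *If $\ell$ is the integer with $2s<2^\ell\le 4s$, then $B^*\in G_{2\ell}$.*

*Proof of Theorem 3.1.* We may assume that $s\le m$, since we need to keep at most one target rectangle per sample point. By Lemma 3.1, the loop stops with $t\le 2\ell$, so there are at most $4^\ell\le 16s^2$ parts. The output covers every positive point. It covers no negative point, because each output rectangle lies in a pure box that contains a positive point.

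For the implementation, we name each box by the indices of its four coordinates. It does no harm that a box may have several names. Each of the $O(m^4)$ names gets $O(m)$ processors. Using concurrent writes, these test purity in constant time (one processor per sample point) and perform each round in constant time (one processor per cut). Following the recorded cuts takes $t$ more steps. The minima and maxima that define $B^*$ and the $O(m^2)$ output rectangles are found in constant time by comparing all pairs of sample points.

Finally, let $r=16s^2$. A rectangle cuts out at most $v^4+1\le(v+1)^4$ subsets from a set of $v$ points, since each nonempty such subset is determined by its four extreme points. If unions of at most $r$ rectangles cut out every subset, then $2^v\le(v+1)^{4r}$. Hence the VC dimension of the outputs is $O(r\log r)=O(s^2\log s)$. ∎

*Proof of Lemma 3.1.* The label of a point $(x,y)$ is determined by at most $2s$ tests of the form $x\ge\theta$ or $x>\theta$, and at most $2s$ such tests on $y$. On the sample, each test on $x$ agrees with the test $x\ge a$, where $a$ is the least element of $X$ that passes it. List these values together with $\min X$ and $\infty$, repeating entries as needed, as
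$$\min X=a_0\le a_1\le\cdots\le a_{2^\ell}=\infty .$$
Define $c_0\le\cdots\le c_{2^\ell}$ in $Y$ in the same way. The boxes $[a_{i-1},a_i)\times[c_{j-1},c_j)$ form a $2^\ell\times2^\ell$ grid that partitions $B^*$. Sample points in the same cell pass the same tests, so every cell is in $G_0$.

If all cells of a grid are in $G_t$, then merging its columns (or its rows) in adjacent pairs gives a grid whose cells are all in $G_{t+1}$. After merging columns $\ell$ times and rows $\ell$ times, we are left with the single cell $B^*$, which is therefore in $G_{2\ell}$. ∎

Learnability now follows from the Occam theorem of [Blumer, Ehrenfeucht, Haussler, and Warmuth 1989]. To stay self-contained, we derive it instead by the compression argument of [Littlestone and Warmuth 1986].

**Corollary 3.1.** *The class of $s$-fold unions of isothetic rectangles in $\Re^2$ is $\mathcal{AC}^1$-learnable, and hence $\mathcal{NC}$-learnable, with sample size $m=O\big(\frac{s^2}{\epsilon}\log\frac s\epsilon+\frac1\epsilon\log\frac1\delta\big)$.*

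*Proof.* Let $K=64s^2$. Each side of an output rectangle is given by a coordinate of a sample point. The output is thus described by a $K$-tuple of indices in $\{0,1,\ldots,m\}$, where $0$ means "unused." Fix a tuple and condition on the points it names. If the hypothesis it describes has error greater than $\epsilon$, then the other points all agree with it with probability at most $e^{-\epsilon(m-K)}$. The output of *Merge* is consistent, so its error exceeds $\epsilon$ with probability at most
$$(m+1)^Ke^{-\epsilon(m-K)}\le(2K/\epsilon)^K e^{-\epsilon(m-1)/2}.$$
Here we used $z\le e^{z-1}$ with $z=\epsilon(m+1)/(2K)$. The right side is at most $\delta$ when $m\ge1+\frac2\epsilon\big(K\ln\frac{2K}\epsilon+\ln\frac1\delta\big)$. The hypothesis can be evaluated in constant time with one processor per rectangle. ∎

## 4. Other $\mathcal{NC}$-learnable Concept Classes

Vitter and Lin remark, without detailed proofs, that their method extends to higher dimensions, triangles with fixed-oriented sides, $c$-oriented polygons, and circles. Merging covers these classes too, and all but the last need no new argument.

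**Theorem 4.1.** *Fix vectors $u_1,\ldots,u_k\in\Re^n$. Let the target be a boolean combination of open or closed halfspaces, consisting of at most $2s$ halfspaces normal to $u_i$ for each $i$. Then a consistent union of at most $(4s)^k$ sets of the form $\{p: a_i\le u_i\cdot p\le b_i \text{ for all } i\}$ can be found deterministically in time $O(\log s)$ with $O(m^{2k+1})$ processors. These targets are $\mathcal{AC}^1$-learnable.*

*Proof.* Replace each sample point $p$ by $(u_1\cdot p,\ldots,u_k\cdot p)$, and run *Merge* with boxes in $\Re^k$. We may again assume $s\le m$, because each coordinate admits at most $m+1$ tests that differ on the sample. The proof of Lemma 3.1 uses only the fact that the labels are determined by $2s$ tests per coordinate. Merging $\ell$ times along each coordinate gives $B^*\in G_{k\ell}$, so there are at most $(4s)^k$ parts. There are $O(m^{2k})$ boxes, each with $O(m)$ cuts. The proof of Corollary 3.1 applies with $K=2k(4s)^k$. ∎

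This includes $s$-fold unions of hyperrectangles ($k=n$), of triangles with fixed-oriented sides ($k=3$), and of convex $c$-oriented polygons ($k=c$). It also includes nonconvex $c$-oriented polygons if $s$ counts the total number of sides.

For disks, we replace the grid by the slab decomposition [Dobkin and Lipton 1976] of the lines that define the power diagram [Aurenhammer 1987]. We list the candidate pieces using the standard description of the minimal faces of a polyhedron.

**Lemma 4.1** [Schrijver 1986, Theorem 8.4]. *Every feasible finite system of weak linear inequalities in $d$ unknowns has a subsystem of at most $d$ inequalities such that the corresponding equations are solvable, and every solution of those equations satisfies the whole system.*

For fixed $d$, we can therefore solve such a system in constant time with polynomially many processors. We solve every set of at most $d$ equations by a fixed elimination rule and check each result against the system.

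**Theorem 4.2.** *Given $m$ points labeled by a union of $s$ closed disks in $\Re^2$, a consistent union of $O(s^6)$ disks can be found deterministically in time $O(\log s)$ with $m^{O(1)}$ processors. Unions of disks are $\mathcal{AC}^1$-learnable.*

*Proof.* Let $POS$ and $NEG$ be the sets of positive and negative points, and assume as before that $s\le m$. If a halfplane, open or closed, cuts out $Q$ from $POS$, then some affine function $g$ satisfies $g\ge1$ on $Q$ and $g\le-1$ on $POS-Q$. The same is true for $Q=POS$. By Lemma 4.1, we can find such a $g$ by solving at most three equations $g(p)=\pm1$ with $p\in POS$. Trying all choices gives a list of $O(m^3)$ sets $\{p\in POS:g(p)>0\}$ that includes every such $Q$. Call an intersection of four listed sets a *patch*.

Let $G_0$ consist of the patches $Q$ for which the system
$$\lambda\ge1,\qquad \lambda|p|^2\le f(p)\ \ (p\in Q),\qquad \lambda|p|^2\ge f(p)+1\ \ (p\in NEG)$$
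is feasible. The four unknowns are $\lambda$ and the coefficients of the affine function $f$. For nonempty $Q$, a solution defines a disk that contains $Q$ and misses $NEG$. By scaling, every patch contained in a target disk is in $G_0$.

Let $G_{t+1}$ consist of the patches that are unions of two members of $G_t$, not necessarily distinct. We store patches as bit vectors, so each round takes constant time with polynomially many processors. When $POS\in G_t$, we follow the recorded unions back to $G_0$ and obtain at most $2^t$ disks.

To bound $t$, write the target disks as $D_i=\{p:|p|^2\le f_i(p)\}$ with $f_i$ affine. Consider the fewer than $s^2$ lines $f_i=f_j$ for which $f_i-f_j$ is not constant. Take the vertical lines among them, together with the vertical lines through all crossing points. These vertical lines and the open strips they bound partition the plane into $O(s^4)$ *slabs*. The nonvertical lines divide each slab into a stack of $O(s^2)$ *cells*, namely the pieces of those lines and the gaps they leave.

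On each cell, every $f_i-f_j$ has constant sign, so a single $f_i$ is maximal throughout the cell. The positive points of the cell then lie in $D_i$. A union of consecutive cells in one slab, or of consecutive slabs, is an intersection of at most four halfplanes, so its positive points form a patch. Merging the cells in pairs within each slab, and then the slabs in pairs, shows that $POS\in G_t$ for some $t$ with $2^t=O(s^6)$.

Each output disk is determined by at most four of the constraints above. Each constraint is either $\lambda\ge1$ or is named by a labeled sample point. The counting argument of Corollary 3.1 therefore applies with $K=O(s^6)$ and with $m+2$ choices for each index. ∎

## 5. Conclusions

Unions of rectangles can be learned in parallel because they have decision trees of logarithmic depth, and in fixed dimension all such trees can be searched one level at a time. Compared with the theorem of Vitter and Lin, this argument removes the randomness and the factor $\log m$ in the cover size, and it needs no separate step to guess $s$.

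The cost is in processors. Our $O(m^5)$ is polynomial, as the theorem requires, but it is more than random sampling needs. General parallel set cover also gives a better size bound when $s$ is much larger than $\log m$. We leave open whether an equally short argument can give a cover whose size is nearly linear in $s$.

## References

F. Aurenhammer [1987]. "Power Diagrams: Properties, Algorithms and Applications," *SIAM Journal on Computing*, **16** (1) (1987), 78–96.

B. Berger, J. Rompel, and P. W. Shor [1994]. "Efficient NC Algorithms for Set Cover with Applications to Learning and Geometry," *Journal of Computer and System Sciences*, **49** (3) (1994), 454–477.

G. E. Blelloch, R. Peng, and K. Tangwongsan [2011]. "Linear-Work Greedy Parallel Approximate Set Cover and Variants," *Proceedings of the 23rd ACM Symposium on Parallelism in Algorithms and Architectures* (2011), 23–32.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1989]. "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, **36** (4) (1989), 929–965.

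N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias [1998]. "Exact Learning of Discretized Geometric Concepts," *SIAM Journal on Computing*, **28** (2) (1998), 674–699.

N. H. Bshouty, S. A. Goldman, and H. D. Mathias [1995]. "Noise-Tolerant Parallel Learning of Geometric Concepts," *Proceedings of the 8th Annual Conference on Computational Learning Theory* (1995).

L. Dhulipala, M. Dinitz, J. Łącki, and S. Mitrović [2024]. "Parallel Set Cover and Hypergraph Matching via Uniform Random Sampling," arXiv:2408.13362 (2024).

D. P. Dobkin and R. J. Lipton [1976]. "Multidimensional Searching Problems," *SIAM Journal on Computing*, **5** (2) (1976), 181–186.

S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, and J. Wulms [2022]. "The Influence of Dimensions on the Complexity of Computing Decision Trees," arXiv:2205.07756 (2022).

N. Littlestone and M. K. Warmuth [1986]. "Relating Data Compression and Learnability," manuscript, University of California, Santa Cruz (1986).

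S. Rajagopalan and V. V. Vazirani [1998]. "Primal-Dual RNC Approximation Algorithms for Set Cover and Covering Integer Programs," *SIAM Journal on Computing*, **28** (2) (1998), 525–540.

A. Schrijver [1986]. *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

J. S. Vitter and J.-H. Lin [1992]. "Learning in Parallel," *Information and Computation*, **96** (2) (1992), 179–202.
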